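# A sharp minimax rate for budget-limited distribution learning under a linear multifidelity model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of an expensive scalar output can be learned by regressing it on $n$ cheap outputs and resampling the residuals. Xu and Narayan bounded the 1-Wasserstein error of this strategy, and the exploration part of their bound grows like $\sqrt n$. We determine how far this can be improved. Suppose that the regression on the full set of cheap outputs is linear, with independent noise bounded by $\sigma$ and a signal of standard deviation at most $R\sigma$, where $R\ge2$. Suppose also that the standardized marginals of the cheap outputs have uniformly sub-exponential tails and uniformly bounded densities. If the budget $B$ pays for a sufficiently large multiple of $n^2$ expensive samples, then the minimax error over all adaptive sampling policies has order
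$$\frac{\sigma}{\sqrt B}\Big(\min\{\sqrt n,\log R\}\sqrt{c_0}+R\sqrt{\min\{c_0,c_{\rm ept}\}}\Big).$$
Here $c_0$ is the cost of the expensive output and $c_{\rm ept}$ is the total cost of the cheap ones. Thus the factor $\sqrt n$ is unavoidable when $n\le\log^2R$, and it can be replaced by $\log R$ otherwise. The least-squares emulator does not achieve this improvement.

## 1 Introduction

Risk assessment in computational science often requires the whole distribution of a quantity of interest. When the trusted model is expensive, multifidelity methods reduce the cost by sampling cheaper models that are related to it. For hierarchical models, multilevel estimators of cumulative distribution functions (CDFs) were developed in [8].

Xu and Narayan [17] treated models with no prescribed hierarchy, building on a method for means [16]. Their algorithm, AETC-d, first *explores*: it uses $m$ joint samples to regress the high-fidelity output $Y$ on low-fidelity outputs. It then *exploits*: it evaluates the fitted regression on $N$ cheap samples and adds resampled residuals. For $n$ regressors and independent noise $\varepsilon$, they bound the mean 1-Wasserstein error asymptotically by
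$$\frac{2\sqrt{n+1}\,\mathrm{sd}(\varepsilon)+J_1(F_\varepsilon)}{\sqrt m}+\frac{J_1(F_Y)}{\sqrt N},\qquad J_1(F)=\int\sqrt{F(1-F)};\tag{1.1}$$
see [17, Lemma 4.1 and Theorem 4.2]. Their optimality theorem concerns the minimization of this upper bound, so it leaves open what other procedures can achieve. In particular, the corresponding asymptotic error for the mean of $Y$ has no factor $\sqrt{n+1}$ [6]. It is natural to ask whether a distribution must cost this much more.

Later work has relaxed the model assumptions through control variates [9] and improved the allocation for means [6]. Efficiency bounds are known for linear functionals of incomplete data [2], and minimax estimation under a budget has been studied for means with known covariance [4]. Convolution estimators of a regression response have been analyzed under smoothness assumptions [14]. With many regressors, the empirical law of the residuals is known to be biased [7, 12]. To our knowledge, none of this work identifies the dependence of the optimal Wasserstein error on the number and accuracy of the low-fidelity models.

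### 1.1 Contributions of this paper

We work under a quantitative form of the assumptions behind (1.1). The model is linear, the noise is independent and bounded, and the regressors have sub-exponential marginals with bounded densities. Let $R$ bound the signal-to-noise ratio, and put
$$\kappa=\min\{\sqrt n,\log R\}.$$

- We prove that every adaptive policy pays the factor $\kappa$ in the exploration term, once the budget covers $\max\{1,\kappa^4\}$ high-fidelity samples. The exploitation term is also necessary (Theorem 5.2).
- We construct an estimator that matches this lower bound once $m$ exceeds a constant multiple of $n\min\{n,R^2\log(2n)\}$ (Theorems 2.3 and 4.3). The guarantee is nonasymptotic and requires no smoothness of the noise.
- We show that the least-squares emulator of [17], applied to all $n$ regressors, does pay $\sqrt n$ in the worst case (Proposition 5.3). The improvement therefore requires a different estimator.

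The logarithm has the following origin. A coefficient error $\xi$ moves the mass near $y$ by about $\xi^\top\mathbb E[X\mid Y\approx y]$. A sub-exponential vector, conditioned on an event of probability $p$, has a mean of length $O(\log(2/p))$ in any dimension. The regression is needed only down to a resolution with about $R^2$ cells, because finer details can be read from the high-fidelity samples.

Several tools are borrowed. The bound on conditional means is the mechanism used in [1] to control Fisher information under quantization. Bias removal by Taylor expansion on split samples follows [10, 13], and one step uses minimum-distance selection [5, 18].

Section 2 states the problem and the main result, and Section 3 collects auxiliary estimates. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses what remains open. The longest proof is in Appendix A.

## 2 Problem setup

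### 2.1 Notation

The high-fidelity output $Y$ has law $\mu$, CDF $F_Y$ and cost $c_0>0$. The low-fidelity outputs $X=(X_1,\dots,X_n)$ have costs $c_1,\dots,c_n>0$, and $c_{\rm ept}=c_1+\dots+c_n$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|_{L^1}$ for the norm of $L^1(\mathbb R)$. Positive constants $c,C$ may change from line to line. They depend only on the parameter $K$ below, and in Section 5 they are absolute.

### 2.2 Assumptions

Fix $\sigma>0$, $R\ge2$ and $K\ge1$.

**Assumption 2.1.** We have $Y=\alpha+\beta^\top X+\varepsilon$, where $\varepsilon$ is centered and independent of $X$. Moreover, $|\varepsilon|\le\sigma$ and $\mathrm{sd}(\beta^\top X)\le R\sigma$.

**Assumption 2.2.** The covariance of $X$ is invertible. For every $a\ne0$, the variable $Z=a^\top(X-\mathbb EX)/\mathrm{sd}(a^\top X)$ satisfies $\mathbb Ee^{|Z|/K}\le2$ and has a density bounded by $K$.

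Let $\mathcal P$ be the class of laws of $(X,Y)$ that satisfy both assumptions. The coefficients, the noise law and the law of $X$ are all unknown.

These are Assumptions 2.1–2.5 of [17] with named constants, apart from one difference. That paper imposes the regression model on every subset of the regressors, in order to select among subsets. We impose it only on the set being exploited, which is all that the proof of (1.1) uses.

### 2.3 Sampling policies

A *policy* proceeds in rounds. In each round it chooses a nonempty set $S\subseteq\{0,\dots,n\}$, possibly at random and using all earlier observations. It pays $\sum_{i\in S}c_i$ and observes the coordinates in $S$ of a fresh copy of $(Y,X_1,\dots,X_n)$. Its total cost may not exceed $B$, and it returns a CDF $\widehat F$. The minimax risk is
$$\mathcal R(B)=\inf_{\text{policies}}\ \sup_{\mathcal P}\ \mathbb E\,W_1(\widehat F,F_Y).$$
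A policy may depend on the costs and on $B,K,\sigma,R$.

### 2.4 Main result

**Theorem 2.3.** *There is an absolute constant $K_0$ such that the following holds for every $K\ge K_0$, with $c,C$ depending only on $K$. If*
$$B\ge C\,c_0\,n\min\{n,R^2\log(2n)\},\tag{2.1}$$
*then $c\,\mathcal E(B)\le\mathcal R(B)\le C\,\mathcal E(B)$, where*
$$\mathcal E(B)=\frac{\sigma}{\sqrt B}\Big(\kappa\sqrt{c_0}+R\sqrt{\min\{c_0,c_{\rm ept}\}}\Big).$$

For comparison, let $c_{\rm ept}\le c_0$. Optimizing (1.1) over the allocation and taking the worst case over $\mathcal P$ gives the same expression with $\sqrt n$ in place of $\kappa$.

By scaling, we take $\sigma=1$ from now on.

## 3 Distribution metrics and auxiliary results

In this section $X$ satisfies Assumption 2.2 and has mean zero and identity covariance. We put $D=X'-X$, where $X'$ is an independent copy of $X$. For unit $\theta$, the variable $\theta^\top D$ has a density bounded by $K$, and $\mathbb Ee^{|\theta^\top D|/K}\le4$.

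### 3.1 Empirical measures

Recall that $W_1(F,F')=\|F-F'\|_{L^1}$. This distance bounds differences of expectations of 1-Lipschitz functions, and it is subadditive under convolution. If $F_N$ is the empirical CDF of $N$ independent copies of $Z$, then [3]
$$\mathbb EW_1(F_N,F_Z)\le\frac{J_1(F_Z)}{\sqrt N}\le\frac{4\|Z\|_4}{\sqrt N}.\tag{3.1}$$
The second inequality follows from Markov's inequality.

### 3.2 Splitting a CDF into two scales

Fix a real Schwartz function $g$ with integral one and Fourier transform supported in $[-1,1]$. For $h>0$, define
$$G_h(t)=\int_{-\infty}^{t/h}g,\qquad H_h=\mathbf 1_{[0,\infty)}-G_h,\qquad\phi_h(t)=\frac1{1+t^2/h^2}.$$
Then $F_Y=\mu*G_h+\mu*H_h$. We call these two terms the *coarse part* and the *fine part*. The kernels satisfy
$$|H_h|\le C\phi_h,\qquad|G_h^{(r)}|\le C(2/h)^r\phi_h\quad(r\ge1).\tag{3.2}$$
The first bound follows from the decay of $g$. For the second, the Fourier transform of $(1+t^2)g^{(r-1)}(t)$ is supported in $[-1,1]$ and bounded by $Cr^2$.

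**Lemma 3.1.** *For real random variables $W,T$ and any $a\ge h$,*
$$\int\|W\phi_h(t-T)\|_2\,dt\le C\sqrt{ah}\,\big\|W(1+|T|/a)\big\|_2 .$$

*Proof.* By the Cauchy–Schwarz inequality, the square of the left side is at most
$$\pi a\;\mathbb E\Big[W^2\int(1+t^2/a^2)\,\phi_h(t-T)^2\,dt\Big].$$
The inner integral is at most $Ch(1+T^2/a^2)$. ∎

### 3.3 Estimates for sub-exponential regressors

**Lemma 3.2.** *For every square-integrable random variable $\Gamma$ and every $L>0$,*
$$|\mathbb E[\Gamma D]|\le L\,\mathbb E|\Gamma|+Ce^{-L/(4K)}\|\Gamma\|_2 .$$

*Proof.* For unit $\theta$, split $\mathbb E[\Gamma\,\theta^\top D]$ according to whether $|\theta^\top D|\le L$. On the complementary event, use Cauchy–Schwarz and $\mathbb E[(\theta^\top D)^2\mathbf 1_{|\theta^\top D|>L}]\le Ce^{-L/(2K)}$. ∎

A *differenced sample* is the difference of two independent joint samples. It has the form $(D,\beta^\top D+e)$, where $e$ is symmetric, independent of $D$, and bounded by 2.

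**Lemma 3.3.** *Let $b$ be the least-squares slope, without intercept, from $\ell\ge8n$ independent differenced samples. Let $\lambda^2$ be the smallest eigenvalue of $\widehat\Sigma=\ell^{-1}\sum_iD_iD_i^\top$. Then $\mathbb Eb=\beta$ and $\mathrm{Cov}(b)\preceq CI/\ell$. For $2\le q\le\ell/4$,*
$$\|\lambda^{-1}\|_q\le C,\qquad\big\||b-\beta|\big\|_q\le C\sqrt{qn/\ell}.$$

*Proof.* Put $Q(\theta)=\ell^{-1}\sum_i|\theta^\top D_i|$, so that $\lambda\ge\min_{|\theta|=1}Q(\theta)$. Let $0<t<1$. For a fixed unit $\theta$, the density bound and the volume of a cross-polytope give
$$\mathbb P(Q(\theta)\le2t)\le(4Kt\ell)^\ell/\ell!\le(Ct)^\ell .$$
A $\frac12$-net of the sphere and the exponential moment give
$$\mathbb P\Big(\max_{|\theta|=1}Q(\theta)>1/t\Big)\le5^n4^\ell e^{-\ell/(2Kt)}\le(Ct)^\ell .$$
If $\min Q\le t$ and $\max Q\le1/t$, then $Q\le2t$ at some point of a $t^2$-net, which we can choose with at most $(3/t^2)^n$ points. Hence $\mathbb P(\lambda\le t)\le(Ct)^{\ell/2}$. Integrating gives the bound on $\lambda^{-1}$.

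Given the design, $b$ has mean $\beta$ and covariance at most $4\widehat\Sigma^{-1}/\ell$. This proves the first two claims. Finally, $|b-\beta|\le|\Pi\mathbf e|/(\lambda\sqrt\ell)$, where $\mathbf e=(e_i)$ and $\Pi$ projects onto the column space of the design. Hoeffding's inequality along an orthonormal basis of that space bounds the conditional $L^q$ norm of $|\Pi\mathbf e|$ by $C\sqrt{qn}$. ∎

## 4 A two-scale estimator under linear regression

### 4.1 Exploration and exploitation

If $X'$ is an independent low-fidelity sample, then
$$Y+\beta^\top(X'-X)\sim\mu.\tag{4.1}$$
We use this identity in different ways for the coarse and fine parts. Let $C_1\ge4$ be a constant depending on $K$, fixed in Appendix A. Set
$$J=\lceil\log_2(2n)\rceil,\qquad h=\max\Big\{\frac1R,\ C_1\sqrt{\frac{nJ}m}\Big\}.$$
We assume that $m\ge C_1^2nJ$, so that $h\le1$.

**Algorithm 1.** All the samples below are independent.

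1. *Exploration.* Compute a least-squares slope $b_0$ and its matrix $\widehat\Sigma$ from $m$ differenced samples. Compute slopes $b_1,\dots,b_J$, each from $\lceil m/J\rceil$ differenced samples. Draw joint samples $(X^{(i)},Y^{(i)})$ for $i\le m$. Draw $m$ further values of $Y$, and call their empirical measure $\widehat\nu$.

2. *Exploitation.* Draw low-fidelity samples $X'^{(j)}$ for $j\le N$. Put
$$D_{ij}=X'^{(j)}-X^{(i)},\qquad\widehat\mu_b=\frac1{mN}\sum_{i,j}\delta_{Y^{(i)}+b^\top D_{ij}}\quad(b\in\mathbb R^n).$$

3. *Coarse part.* Let $U_0=1$. For $1\le r\le J$, let $U_r(x)$ be the average of $\prod_{k\in I}(b_k-b_0)^\top x$ over the $r$-element sets $I\subseteq\{1,\dots,J\}$. Set
$$\widehat F^{\rm c}(t)=\frac1{mN}\sum_{i,j}\sum_{r=0}^J\frac{(-1)^r}{r!}\,G_h^{(r)}\big(t-Y^{(i)}-b_0^\top D_{ij}\big)\,U_r(D_{ij}).$$

4. *Fine part.* If $h=1/R$, set $\widehat F^{\rm f}=\widehat\nu*H_h$. Otherwise, in the norm $|\widehat\Sigma^{1/2}\cdot|$, take an $m^{-1/2}$-net $\mathcal B$ of the ball of radius 2 about $b_0$, with at most $(1+4\sqrt m)^n$ points. For $b,b'\in\mathcal B$, define
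$$f_{b,b'}(y)=\int\mathrm{sign}\big[(\widehat\mu_b-\widehat\mu_{b'})*H_h(t)\big]\,H_h(t-y)\,dt,\qquad\|\nu\|_{\mathcal B}=\max_{b,b'}\Big|\int f_{b,b'}\,d\nu\Big|.$$
Choose $\hat b\in\mathcal B$ minimizing $\|\widehat\mu_b-\widehat\nu\|_{\mathcal B}$, and set $\widehat F^{\rm f}=\widehat\mu_{\hat b}*H_h$.

5. *Output.* Return a CDF $\widehat F$ whose $L^1$ distance to $\widehat F^{\rm c}+\widehat F^{\rm f}$ is within $1/m$ of the infimum over all CDFs.

The algorithm uses at most $8m$ joint samples and $N$ low-fidelity samples. Steps 1–4 commute with translations of $Y$ and with invertible affine changes of $X$, up to the choice of the net. In the analysis we may therefore assume that $\alpha=0$, $\mathbb EX=0$ and $\mathrm{Cov}(X)=I$. Then $|\beta|\le R$.

### 4.2 Upper bounds

Throughout this subsection the law of $(X,Y)$ belongs to $\mathcal P$, $m\ge C_1^2nJ$ and $N\ge1$.

**Lemma 4.1.** *The coarse part satisfies*
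$$\mathbb E\|\widehat F^{\rm c}-\mu*G_h\|_{L^1}\le C\Big(\frac\kappa{\sqrt m}+\frac R{\sqrt N}\Big).$$

This lemma is proved in Appendix A.

**Lemma 4.2.** *The fine part satisfies*
$$\mathbb E\|\widehat F^{\rm f}-\mu*H_h\|_{L^1}\le C\Big(\frac1{\sqrt m}+\frac R{\sqrt N}+\frac{n\log m}m\,\mathbf 1_{h>1/R}\Big).$$

*Proof.* Suppose that $h=1/R$. By (3.2) and Lemma 3.1 with $a=R$, the mean error is at most
$$\frac C{\sqrt m}\int\|\phi_h(t-Y)\|_2\,dt\le C\sqrt{\frac{Rh}m}=\frac C{\sqrt m}.$$

Now suppose that $h>1/R$, and write $\|\nu\|_*=\|\nu*H_h\|_{L^1}$. We have $\|\nu\|_{\mathcal B}\le\|\nu\|_*$, with equality when $\nu$ is a difference of two candidates. For every $b\in\mathcal B$, the choice of $\hat b$ gives
$$\|\widehat\mu_{\hat b}-\widehat\mu_b\|_*=\|\widehat\mu_{\hat b}-\widehat\mu_b\|_{\mathcal B}\le2\|\widehat\mu_b-\widehat\nu\|_{\mathcal B}.$$
Consequently,
$$\|\widehat\mu_{\hat b}-\mu\|_*\le3\|\widehat\mu_b-\mu\|_*+2\|\widehat\nu-\mu\|_{\mathcal B}.\tag{4.2}$$
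The functions $f_{b,b'}$ are independent of $\widehat\nu$ and bounded by $Ch$. Hoeffding's maximal inequality gives
$$\mathbb E\|\widehat\nu-\mu\|_{\mathcal B}\le Ch\sqrt{\frac{n\log m}m}\le C\,\frac{n\log m}m .$$

The ball in step 4 contains $\beta$, because $|\widehat\Sigma^{1/2}(b_0-\beta)|=|\Pi\mathbf e|/\sqrt m\le2$. Take $b$ in (4.2) to be the net point nearest to $\beta$. It is independent of the $D_{ij}$, and $\mathbb E|b-\beta|\le C/\sqrt m$ by Lemma 3.3. Hence $\mathbb EW_1(\widehat\mu_b,\widehat\mu_\beta)\le C/\sqrt m$.

The measure $\widehat\mu_\beta$ is the convolution of empirical measures of $\varepsilon$ and of $\beta^\top X$. By (3.1), $\mathbb EW_1(\widehat\mu_\beta,\mu)\le C(m^{-1/2}+RN^{-1/2})$. The proof is completed by the inequality $\|\widehat\mu_b-\mu\|_*\le(1+\|g\|_{L^1})W_1(\widehat\mu_b,\mu)$. ∎

**Theorem 4.3.** *For every law in $\mathcal P$, every $m\ge C_1^2nJ$ and every $N\ge1$, Algorithm 1 satisfies*
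$$\mathbb EW_1(\widehat F,F_Y)\le C\Big(\frac\kappa{\sqrt m}+\frac R{\sqrt N}+\frac{n\log m}m\Big).$$
*The last term can be omitted if $m\ge\min\{n^2,C_1^2R^2nJ\}$.*

*Proof.* Step 5 at most doubles the error and adds $1/m$, so the bound follows from Lemmas 4.1 and 4.2.

If $m\ge C_1^2R^2nJ$, then $h=1/R$ and the last term does not arise. If $n^2\le m<C_1^2R^2nJ$, then $R^2>n/(C_1^2J)$. Since also $R\ge2$, this gives $\log(2n)\le C\kappa$. Therefore $n\log m/\sqrt m\le2\log n+1\le C\kappa$. ∎

*Proof of the upper bound in Theorem 2.3.* If $c_{\rm ept}\ge c_0$, spend the whole budget on $Y$ and apply (3.1). Otherwise, run Algorithm 1 with $m=\lfloor B/(32c_0)\rfloor$ and $N=\lfloor B/(2c_{\rm ept})\rfloor$. Each phase costs at most $B/2$. If the constant in (2.1) is large enough, both conditions on $m$ in Theorem 4.3 hold. ∎

## 5 Lower bounds

We use two standard facts.

- Sums of independent log-concave variables are log-concave. A centered log-concave density with variance $v^2$ is bounded by $Cv^{-1}e^{-c|z|/v}$ (see [11, Section 5]).
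- Suppose that laws indexed by a $d$-dimensional hypercube are within total variation distance $1/2$ whenever their indices are adjacent. Then every estimator of the index has average Hamming error at least $d/4$. This is Assouad's lemma [15].

To verify Assumption 2.2 with an absolute constant $K_0$, it is enough to show that the marginals $a^\top X$, $|a|=1$, have uniformly sub-exponential tails and uniformly bounded densities. Their variances then lie between two absolute constants.

### 5.1 A hard family of low-fidelity models

We want $X_1$, observed at resolution $e^{-C\sqrt d}$, to determine a conditional mean of length $\sqrt d$ for the other coordinates. Property (c) below will keep every marginal density bounded.

**Lemma 5.1.** *Let $d=2^p$ with $p\ge1$. There is a map $w:[0,1)\to\{-1,1\}^d$ that is constant on each of $M_d$ equal cells, where $e^{2\sqrt d}\le M_d\le e^{C\sqrt d}$, and that has the following properties. If $X_1$ is uniform on $[0,1)$ and $|\theta|\le1$, then*

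- *(a) $\mathbb E[w(X_1)w(X_1)^\top]=I$;*
- *(b) $\mathbb Ee^{\theta^\top w(X_1)}\le3$;*
- *(c) $\mathbb P\big(|X_1+r\,\theta^\top w(X_1)-t|\le r\big)\le Cr$ for all $r>0$ and $t\in\mathbb R$.*

*Proof.* Let $M=\lceil e^{2\sqrt d}\rceil$, and draw $v_0,\dots,v_{M-1}$ independently and uniformly from $\{-1,1\}^d$. Expanding the exponential in tensor powers gives
$$\mathbb E\sup_{|\theta|\le1}\Big|\frac1M\sum_ue^{\theta^\top v_u}-\mathbb Ee^{\theta^\top v_0}\Big|\le\sum_{k\ge1}\frac1{k!}\,\mathbb E\Big|\frac1M\sum_uv_u^{\otimes k}-\mathbb Ev_0^{\otimes k}\Big|\le\frac{e^{\sqrt d}}{\sqrt M}\le1 .$$
Since $\mathbb Ee^{\theta^\top v_0}\le e^{1/2}$, we can fix vectors with $M^{-1}\sum_ue^{\theta^\top v_u}\le3$ for all $|\theta|\le1$.

Put $s_k=M^{-1}(4d)^{-k}$. Define $u(x)=\lfloor x/s_0\rfloor$ and $\chi_k(x)=(-1)^{\lfloor x/s_k\rfloor}$ for $1\le k\le p$. With $\odot$ denoting the coordinatewise product, set
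$$w(x)=v_{u(x)}\odot\bigotimes_{k=1}^p\big(1,\chi_k(x)\big).$$
This map is constant on $M_d=M(4d)^p$ equal cells, and $M_d$ satisfies the stated bounds.

On each grid interval of length $2s_1$, the index $u$ is constant and $(\chi_1,\dots,\chi_p)$ is uniformly distributed. Orthogonality of the Walsh characters shows that $ww^\top$ averages to $I$ on each such interval. This proves (a). Conditioning on the signs $\chi_k$, which are independent of $u$, proves (b).

For (c), let $E\subset[0,1)$ be the set on which the event occurs. Suppose first that $r\ge s_1$. Consider a grid interval of length $2s_1$ at distance $y\ge2r$ from $t$. By Chebyshev's inequality, at most a fraction $4r^2/y^2$ of it lies in $E$. Summing over these intervals and adding the nearer ones shows that $E$ has measure at most $Cr$.

Now suppose that $r<s_1$, and let $k\le p$ be the largest index with $s_k>r$. The set $E$ lies in an interval of length $4\sqrt d\,r<s_{k-1}$. Hence $(u,\chi_1,\dots,\chi_{k-1})$ takes at most two values on $E$, and the full label $(u,\chi_1,\dots,\chi_p)$ takes at most $2^{p-k+2}$ values. The part of $E$ with a given label lies in an interval of length $2r$. If $k=p$, the measure of $E$ is therefore at most $8r$.

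If $k<p$, then $s_{k+1}\le r$. Each of these intervals is covered by grid intervals of length $s_{k+1}$ with total length at most $4r$. Prescribed values of $\chi_{k+2},\dots,\chi_p$ occupy a fraction $2^{-(p-k-1)}$ of each grid interval. Summing over the labels bounds the measure of $E$ by $32r$. ∎

### 5.2 Arbitrary policies

**Theorem 5.2.** *If $K\ge K_0$ and $B\ge c_0\max\{1,\kappa^4\}$, then $\mathcal R(B)\ge c\,\mathcal E(B)$ for an absolute constant $c>0$.*

Since $\kappa^4\le n\min\{n,R^2\}$, this completes the proof of Theorem 2.3.

*Proof.* We treat the two terms of $\mathcal E(B)$ separately.

**The exploration term.** Put $m=B/c_0$ and $\eta=1/(4\pi\sqrt m)$. Let the noise have density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$. The derivative of $\sqrt f$ has squared $L^2$ norm $\pi^2/4$, so
$$\int\Big(\sqrt{f(z-y)}-\sqrt{f(z)}\Big)^2dz\le\frac{\pi^2y^2}4.\tag{5.1}$$

Let $d$ be the largest power of two with $2\le d\le n-1$ and $8M_d\le R$. Assume for now that it exists. The bounds on $M_d$ give $c\kappa\le\sqrt d\le\kappa$.

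Let $X_1$ be uniform on $[0,1)$, and let $\zeta$ be independent and uniform on $[-1,1]^{n-1}$. Pad $w$ with zeros to length $n-1$, and set
$$(X_2,\dots,X_n)=w(X_1)+\zeta .$$
By Lemma 5.1(b), the unit marginals of $X$ are uniformly sub-exponential.

To bound their densities, write a unit vector as $a=(a_1,a')$. The variable $a'^\top\zeta$ is log-concave with variance $|a'|^2/3$. This settles the case $|a'|\ge1/2$, and the case $a'=0$ is immediate. Otherwise $|a_1|\ge1/2$, and we put $r=|a'|/|a_1|$. By Lemma 5.1(c), the variable $X_1+a'^\top w(X_1)/a_1$ gives mass at most $Cr$ to every interval of length $2r$. The independent summand $a'^\top\zeta/a_1$ has density at most $Cr^{-1}e^{-c|z|/r}$. Their sum has a bounded density, so Assumption 2.2 holds.

For $\gamma\in\{-\eta,\eta\}^d$, also padded with zeros, define
$$Y=AX_1+\gamma^\top(w(X_1)+\zeta)+\varepsilon,\qquad A=8M_d,$$
and let $F_\gamma$ be its CDF. Since $d\le\kappa^2\le\sqrt m$, the middle term is bounded by $2d\eta\le1$. The signal has standard deviation at most $A/\sqrt{12}+1\le R$. All these laws therefore belong to $\mathcal P$.

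After multiplication by $A$, each cell has length 8. Let $t$ lie in the middle half of a rescaled cell, and note that $|Y-AX_1|\le2$. Almost surely, the event $\{Y\le t\}$ is unchanged if $w(X_1)$ is replaced by $w(t/A)$. Integrating over $X_1$ gives
$$F_\gamma(t)=\frac{t-\gamma^\top w(t/A)}A .$$
Write $d_H$ for the Hamming distance. Then
$$W_1(F_\gamma,F_{\gamma'})\ge\tfrac12\mathbb E|(\gamma-\gamma')^\top w(X_1)|\ge c|\gamma-\gamma'|\ge c\,\eta\,\frac{d_H(\gamma,\gamma')}{\sqrt d}.\tag{5.2}$$
The second inequality follows from Hölder's inequality and Lemma 5.1(a),(b).

The law of $X$ does not depend on $\gamma$, and a policy observes $Y$ at most $\lfloor m\rfloor$ times. Its run can thus be simulated from $\lfloor m\rfloor$ joint samples and randomness that does not depend on $\gamma$.

For adjacent $\gamma,\gamma'$, the conditional laws of $Y$ given $X$ differ by a shift of at most $4\eta$. By (5.1) and subadditivity of the squared Hellinger distance, the two samples are within total variation distance $2\pi\eta\sqrt m=1/2$. Estimate $\gamma$ by the index of the $F_\gamma$ nearest to $\widehat F$. Assouad's lemma and (5.2) give
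$$\mathcal R(B)\ge c\,\eta\sqrt d\ge c\,\kappa\sqrt{c_0/B}.$$

If no admissible $d$ exists, then $\kappa\le C$. In that case take $X$ uniform on a cube and $Y=\pm\eta+\varepsilon$. The same argument with two hypotheses gives $\mathcal R(B)\ge c\eta$, which suffices.

**The exploitation term.** Put
$$\bar c=\min\{c_0,c_{\rm ept}\},\qquad\pi_i=\frac{c_i}{c_{\rm ept}},\qquad\eta_i=\frac12\sqrt{\frac{\pi_i\bar c}B}\le\frac12 .$$
Let $Y=R\sum_i\sqrt{\pi_i}\,X_i+\varepsilon$, with independent $X_i\in[-1,1]$. Under the first hypothesis the $X_i$ are uniform. Under the second they have densities $(1+\eta_ix)/2$. All these densities are log-concave, so both laws belong to $\mathcal P$. The two means of $Y$ differ by $(R/6)\sqrt{\bar c/B}$.

The Kullback–Leibler divergence of the second law of $X_i$ from the first is at most $\eta_i^2/3\le c_i/(12B)$. For the entire vector $(X,Y)$ it is at most $\bar c/(12B)\le c_0/(12B)$. Every round therefore contributes at most its cost divided by $12B$. By the chain rule, the divergence between the two runs is at most $1/12$. Pinsker's inequality and the two-point case of Assouad's lemma give $\mathcal R(B)\ge cR\sqrt{\bar c/B}$. ∎

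### 5.3 The least-squares emulator

Fit $(\hat\alpha,\hat\beta)$ by least squares to $m$ joint samples, and let $\hat\varepsilon$ be a resampled residual. The estimator of [17] for the full set of regressors is the empirical CDF $\widehat F^{\rm ls}$ of $N$ draws of $Y'=\hat\alpha+\hat\beta^\top X'+\hat\varepsilon$.

**Proposition 5.3.** *Let $K\ge K_0$, $n\ge2$ and $m\ge20n$. There is a law in $\mathcal P$, depending on $m$, with $\mathrm{sd}(Y)\ge cR$ and*
$$\mathbb EW_1(\widehat F^{\rm ls},F_Y)\ge c\sqrt{n/m}\qquad\text{for every }N .$$

*Proof.* Put $A=\lfloor R\rfloor$ and $q=\lceil10\sqrt{m/n}\rceil$. Let $X_1$ be uniform on $\{x\in[0,1]:\cos(2\pi qAx)\ge0\}$, so that its density is at most 2. Let $X_2,\dots,X_n$ be standard Gaussian and let $\varepsilon$ be a random sign, all independent. With $Y=AX_1+\varepsilon$, the law belongs to $\mathcal P$ and $\mathrm{sd}(Y)\ge cR$. Moreover, $\mathbb E\cos(2\pi qY)=2/\pi$.

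Let $\mathbf G$ be the Gaussian part of the design matrix, and let $\hat\gamma$ be its fitted coefficient vector. Let $P$ project onto the orthogonal complement of the intercept column and the first regressor. The normal equations give $\mathbf G^\top P\mathbf G\hat\gamma=\mathbf G^\top P\boldsymbol\varepsilon$.

By Markov's inequality, $|P\boldsymbol\varepsilon|^2\ge m/2$ except with probability $4/m$. We have $\|\mathbf G\|_{\rm op}\le3\sqrt m$ except with probability $e^{-m/2}$. The ratio $|\mathbf G^\top P\boldsymbol\varepsilon|^2/|P\boldsymbol\varepsilon|^2$ is $\chi^2_{n-1}$, whose median exceeds $n/5$. Hence $|\hat\gamma|\ge\sqrt{n/m}/30$ with probability at least $1/3$.

On this event, the independent Gaussian summand of $Y'$ gives
$$\big|\mathbb E[\cos(2\pi qY')\mid\text{exploration}]\big|\le e^{-2\pi^2q^2|\hat\gamma|^2}\le\tfrac18 .$$
Therefore $W_1(F_{Y'},F_Y)\ge1/(4\pi q)$. By Jensen's inequality, the conditional mean error of $\widehat F^{\rm ls}$ is at least as large. ∎

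## 6 Conclusions

Under Assumptions 2.1 and 2.2 and the budget condition (2.1), the optimal exploration factor for distribution learning is $\min\{\sqrt n,\log R\}$. When $c_{\rm ept}\le c_0$ and $n\le\log^2R$, the bound of Xu and Narayan has the best possible worst-case order among all adaptive policies. For larger $n$, its exploration term can be reduced by a factor of order $\sqrt n/\log R$, and by no more.

Three questions remain open. Below the budget (2.1), we do not know whether the term $n\log m/m$ in Theorem 4.3 is necessary. Algorithm 1 takes $K,\sigma,R$ as inputs and uses an exhaustive search when $m<C_1^2R^2nJ$, so an adaptive and efficient version would be useful. Finally, our upper bound applies when the regression model holds for every subset of regressors, but we do not claim the lower bound for that smaller class.

## Appendix A. Proof of Lemma 4.1

Until the last step, all expectations are conditional on $b_0$. Take a fresh joint sample $(X,Y)$ and an independent $X'$. Put
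$$\Delta=\beta-b_0,\qquad D=X'-X,\qquad T=Y+b_0^\top D=V+V',$$
where $V=\varepsilon+\Delta^\top X$ and $V'=b_0^\top X'$. The estimator $\widehat F^{\rm c}(t)$ is a two-sample average of
$$\Psi(t)=\sum_{r=0}^J\frac{(-1)^r}{r!}G_h^{(r)}(t-T)\,U_r(D).$$
Let $\Phi(t)=\mathbb E[\Psi(t)\mid b_1,\dots,b_J]$. We bound the three terms in
$$\widehat F^{\rm c}-\mu*G_h=(\mathbb E\Phi-\mu*G_h)+(\Phi-\mathbb E\Phi)+(\widehat F^{\rm c}-\Phi).$$

**Moment bounds.** Let $\Omega=\mathbb E[(b_1-b_0)(b_1-b_0)^\top]$, and put $\rho(x)^2=x^\top\Omega x$ and $\tau^2=\mathrm{tr}\,\Omega$. Lemma 3.3 gives
$$|\Delta|^2\le\tau^2\le|\Delta|^2+CnJ/m.\tag{A.1}$$
The slopes are independent and unbiased. For fixed $x$, we therefore have
$$\mathbb EU_r(x)=(\Delta^\top x)^r,\qquad\|U_r(x)\|_2\le\rho(x)^r,\qquad|\Delta^\top x|\le\rho(x).\tag{A.2}$$
Diagonalizing $\Omega$ and using the triangle inequality in $L^{q/2}$ gives $\|\rho(D)\|_q\le Cq\tau$ for $q\ge2$. Hence, with $z=C_2\tau/h$ for a suitable constant $C_2$,
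$$\frac{(2/h)^r}{r!}\,\|\rho(D)^r\|_4\le z^r\qquad(r\ge0).\tag{A.3}$$
Define
$$W=\sum_{r=0}^J\frac{(2\rho(D)/h)^r}{r!},\qquad Z=(1+\tau)\sum_{r=0}^Jz^r .$$
We have $\|V\|_4\le C(1+\tau)$ and $\|V'\|_4\le C(R+\tau)$. Hölder's inequality and (A.3) give
$$\|W(1+|V|)\|_2+\|W(1+|T|/R)\|_2\le CZ.\tag{A.4}$$

**(a) The bias.** By (4.1), $\mu*G_h(t)=\mathbb EG_h(t-T-\Delta^\top D)$. By (A.2), $\mathbb E\Phi(t)$ is the expectation of the Taylor polynomial of degree $J$ of this integrand in the variable $\Delta^\top D$. The integral form of the remainder, with (3.2) and (A.3), gives
$$\|\mathbb E\Phi-\mu*G_h\|_{L^1}\le\frac{\|G_h^{(J+1)}\|_{L^1}}{(J+1)!}\,\mathbb E|\Delta^\top D|^{J+1}\le Chz^{J+1}.\tag{A.5}$$

**(b) The fluctuation of the slopes.** The function $\Phi(t)$ is symmetric in $b_1,\dots,b_J$ and affine in each of them. Let $U'_r$ be defined like $U_r$, using only $b_2,\dots,b_J$. The gradient of $U_r(x)$ in $b_1$ is $(r/J)U'_{r-1}(x)\,x$. The gradient of $\Phi(t)$ is therefore $v(t)/J$, where
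$$v(t)=\mathbb E[\Gamma(t)D\mid b_2,\dots,b_J],\qquad\Gamma(t)=\sum_{r=1}^J\frac{(-1)^r}{(r-1)!}G_h^{(r)}(t-T)\,U'_{r-1}(D).$$
Since $\mathrm{Cov}(b_1)\preceq CJI/m$, the Efron–Stein inequality gives
$$\mathrm{Var}\,\Phi(t)\le J\cdot\frac{CJ}m\cdot\frac{\mathbb E|v(t)|^2}{J^2}=\frac Cm\,\mathbb E|v(t)|^2.\tag{A.6}$$

For fixed $(T,D)$, the $L^2$ norm of $\Gamma(t)$ over the slopes is at most $Ch^{-1}W\phi_h(t-T)$. Apply Lemma 3.2 with $L=4K\log R$ for each value of the slopes, and then use Minkowski's inequality. This yields
$$\big(\mathbb E|v(t)|^2\big)^{1/2}\le\frac Ch\Big(\log R\;\mathbb E[W\phi_h(t-T)]+\frac1R\,\|W\phi_h(t-T)\|_2\Big).$$
Integrate in $t$, using Lemma 3.1 with $a=R$, (A.4) and $h\ge1/R$:
$$\int\big(\mathbb E|v(t)|^2\big)^{1/2}dt\le CZ\Big(\log R+\frac1{\sqrt{Rh}}\Big)\le CZ\log R .$$
If we use $|\mathbb E[\Gamma D]|\le\mathbb E[|\Gamma||D|]$ in place of Lemma 3.2, the same integral is at most $C\,\mathbb E[W|D|]\le CZ\sqrt n$. Combining the two bounds with (A.6) gives
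$$\mathbb E\|\Phi-\mathbb E\Phi\|_{L^1}\le CZ\,\frac\kappa{\sqrt m}.\tag{A.7}$$

**(c) The sampling error.** The term $r=0$ of $\widehat F^{\rm c}$ is $\widehat\mu_{b_0}*G_h$. The measure $\widehat\mu_{b_0}$ is the convolution of empirical measures of $V$ and $V'$. By (3.1), this term contributes at most $CZ(m^{-1/2}+RN^{-1/2})$.

Let $\Psi_1$ be the sum of the terms of $\Psi$ with $r\ge1$. For fixed $(T,D)$, its $L^2$ norm over the slopes is at most $CW\phi_h(t-T)$. We replace the two empirical averages by expectations one at a time.

Replacing the average over the $N$ low-fidelity samples costs at most
$$\frac C{\sqrt N}\int\|W\phi_h(t-T)\|_2\,dt\le CZ\sqrt{\frac{Rh}N}.$$
Replacing the average over the $m$ joint samples then costs at most
$$\frac C{\sqrt m}\,\mathbb E\int\Big(\mathbb E\big[W^2\phi_h(t-V'-V)^2\mid X'\big]\Big)^{1/2}dt\le CZ\sqrt{\frac hm}.$$
For the last inequality, translate $t$ by $V'$, apply Lemma 3.1 conditionally on $X'$ with $a=1$, and use (A.4). Since $h\le1$, we obtain
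$$\mathbb E\|\widehat F^{\rm c}-\Phi\|_{L^1}\le CZ\Big(\frac1{\sqrt m}+\frac R{\sqrt N}\Big).\tag{A.8}$$

**Averaging over $b_0$.** As $m\ge16nJ$, Lemma 3.3 applies with $q=2J+2$. Together with (A.1), it gives $\|\tau\|_{2J+2}\le C\sqrt{nJ/m}$, where $C$ does not depend on $C_1$. Fix $C_1$ large enough that $\|z\|_{2J+2}\le1/2$. Then $\mathbb EZ\le C$. Since $2^J\ge2n\ge\sqrt{nJ}$, we also have
$$h\,\mathbb Ez^{J+1}\le C\sqrt{nJ/m}\;2^{-J}\le C/\sqrt m .$$
Adding (A.5), (A.7) and (A.8), and using $\kappa\ge\log2$, proves the lemma. ∎

## References

1. L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21 (2020).
2. T. B. Berrett. Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
3. S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261 (2019).
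4. C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson and A. Fisch. Multiple-prediction-powered inference. arXiv:2603.27414.
5. L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
6. T. Dixon, A. Gorodetsky, J. Jakeman, A. Narayan and Y. Xu. Optimally balancing exploration and exploitation to automate multi-fidelity statistical estimation. arXiv:2505.09828.
7. N. El Karoui and E. Purdom. Can we trust the bootstrap in high-dimension? arXiv:1608.00696.
8. M. B. Giles, T. Nagapetyan and K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.* 3 (2015).
9. R. Han, B. Kramer, D. Lee, A. Narayan and Y. Xu. An approximate control variates approach to multifidelity distribution estimation. arXiv:2303.06422.
10. V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
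11. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).
12. E. Mammen. Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* 24 (1996).
13. A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*. Springer, 2000.
14. B. Støve and D. Tjøstheim. A convolution estimator for the density of nonlinear regression observations. *Scand. J. Stat.* 39 (2012).
15. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
16. Y. Xu, V. Keshavarzzadeh, R. M. Kirby and A. Narayan. A bandit-learning approach to multifidelity approximation. *SIAM J. Sci. Comput.* 44 (2022).
17. Y. Xu and A. Narayan. Budget-limited distribution learning in multifidelity problems. arXiv:2105.04599.
18. Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13 (1985).
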